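# Adding Noise to Talk Less: Near-Minimax Rates for Convex Federated Learning Under Schatten-Bounded Gradient Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Federated learning (FL) must divide its time between local computing and communication. For smooth convex losses with bounded gradient variance, it is known that, up to logarithms, no combination of the two beats the better of single-device and minibatch training. We show that this is one end of a continuum governed by the spectrum of the gradient noise. Let the noise be sub-Gaussian, with an unknown, model-dependent variance proxy whose normalized Schatten $q$-norm is at most $\sigma^2$. Consider an $L$-smooth convex loss with a minimizer of norm at most $D$, $R$ rounds, $K\ge R$ devices sharing that loss, and $N$ fresh samples per device. When the dimension $d$ is large and there are enough local steps, the minimax error is

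$$\min\Big\{\frac{LD^2}{R^2},\frac{\sigma D}{\sqrt{NR^{1-1/q}}}\Big\}+\min\Big\{LD^2,\frac{\sigma D}{\sqrt{KN}}\Big\}$$

up to a factor $O(\sqrt{\log R})$. This holds for every batch size when $1\le q\le2$, and for even batch sizes of at least $(dR)^2$ when $q>2$. The algorithm is local SGD with server momentum, in which devices deliberately add Gaussian noise. We also derive the resulting trade-off in training time.

***Index Terms*—** Federated learning, batch size, gradient noise, communication complexity, optimal transport.

## I. Introduction

An edge device in FL can spend its time working, by computing stochastic gradients, or talking, by exchanging models with a server. Shi *et al.* [1] asked how to balance the two so that training finishes as early as possible. They optimized the batch growth factor in a convergence bound for one algorithm. The question behind that calculation concerns all algorithms: how much work can a given amount of talk save?

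Under a variance bound alone, the answer is discouraging. Woodworth *et al.* [2] proved that every algorithm has worst-case error at least a constant times

$$\min\Big\{\frac{LD^2}{R^2\log^2K},\ \frac{\sigma D}{\sqrt N}\Big\}.\tag{1}$$

Until there are enough rounds for minibatch training, many devices are no better than one. Known ways around (1) assume a Lipschitz Hessian [3], or evaluate each smooth sample loss at two points [4].

We start from a different part of [1]. Following [5], it motivates batch size control by viewing SGD as a diffusion whose noise scale is proportional to the learning rate divided by the batch size. It suggests that large fluctuations can be useful. We prove that they are useful even for convex losses, because they can save communication. Our contributions are as follows.

- We propose noise assisted federated learning (NAFL) and bound its error for sub-Gaussian noise that may be anisotropic, non-Gaussian and dependent on the model. Each sample is used once, and no higher smoothness is assumed. The main tool is an inequality that charges the deviation of the noise from an isotropic Gaussian only at second order.
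- For every Schatten class, we prove a high-dimensional lower bound against all randomized algorithms and all batch schedules. Under the conditions in the abstract, it is tight up to $O(\sqrt{\log R})$.
- For $q\le2$, with enough devices and expensive communication, we determine the optimal training time up to a logarithm.

Section II introduces the noise classes. Section III presents NAFL, and Section IV gives the lower bound and the time trade-off. Sections V and VI compare with earlier work, and Section VII concludes.

## II. Preliminaries of the Noise Spectrum

For a positive semidefinite $d\times d$ matrix $\Sigma$ with eigenvalues $\mu_j$, define

$$\sigma_q^2(\Sigma)=d\Big(\frac1d\sum_j\mu_j^q\Big)^{1/q},\qquad \sigma^2_\infty(\Sigma)=d\max_j\mu_j,\qquad p=1-\frac1q .$$

Thus $\sigma_1^2$ is the trace and $\sigma_2^2=\sqrt d\,\|\Sigma\|_F$. These quantities increase with $q$ and coincide for isotropic noise.

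The following informal calculation explains why $q$ matters. Suppose devices run SGD with a proximal term of weight $\lambda$. Noise leaves an error $\delta\approx\sigma^2R/(\lambda N)$ in each round. Server momentum accumulates such errors [6], giving $\lambda D^2/R^2+R\delta$. The best $\lambda$ yields $\sigma D/\sqrt N$, which is the single-device rate.

Now add isotropic Gaussian noise with $Q$ times the natural variance. It causes an error $Q\delta$. However, this error amounts to replacing the loss by one fixed smoothed loss, so it does not accumulate. If $\sigma_2$ is bounded, the natural noise is a relative perturbation of size $1/Q$, and we show that it costs only $Q\delta/Q^2$ per round. The total $Q\delta+R\delta/Q$ is of order $\sqrt R\,\delta$ at $Q=\sqrt R$.

## III. Federated Learning With Added Noise

### A. Noise Assisted FL Algorithm Design

We minimize $f=\frac1K\sum_{i=1}^Kf_i$ on $\mathbb R^d$. Each of $R\ge2$ rounds has an even number $H$ of local steps with batch size $B$. Write

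$$T=HR,\qquad N=TB,\qquad M=\min\{K,R\},\qquad \ell=3\ln(3R).$$

Let $\mathcal B$ be the ball of radius $D$ about the origin, and let $\Pi$ be the projection onto it.

**Algorithm 1 (NAFL).** Set $u_0=z_0=0$ and $\alpha_r=2/(r+1)$. For $r=1,\dots,R$:

1. The server broadcasts $y_r=(1-\alpha_r)u_{r-1}+\alpha_rz_{r-1}$ if $r<R$, and $y_R=u_{R-1}$ otherwise.
2. Device $i$ starts from $w_0^i=y_r$ and takes $H$ steps
$$w_{t+1}^i=w_t^i-\gamma\Big[\hat g_i(w^i_t)+\lambda(w_t^i-y_r)+\frac{\Xi Z+sZ'}{\sqrt B}\Big].$$
Here $\hat g_i$ is the mean of $B$ fresh stochastic gradients, and $Z,Z'$ are fresh standard Gaussian vectors.
3. If $r<R$, the server sets
$$G_r=\lambda\Big(y_r-\frac1K\sum_iw_H^i\Big),\quad z_r=\Pi\Big(z_{r-1}-\frac{r}{8\lambda}G_r\Big),\quad u_r=(1-\alpha_r)u_{r-1}+\alpha_rz_r.$$
4. If $r=R$, device $i$ uploads $\bar w^i=\frac2H\sum_{t=H/2+1}^Hw_t^i$. The output is $\hat w=\frac1K\sum_i\bar w^i$.

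The *plain* version uses $\Xi=sI$. The *corrected* version, for even $B$, uses the samples $g_1,\dots,g_B$ of the current batch:

$$\hat C=\frac1B\sum_{j=1}^{B/2}(g_{2j-1}-g_{2j})(g_{2j-1}-g_{2j})^\top,\qquad \Xi=(s^2I-\hat C)_+^{1/2}.$$

### B. Convergence Analysis for the NAFL Algorithm

**Assumption 1 (Losses).** Each $f_i$ is convex and $L$-smooth. The function $f$ has a minimizer $w^*\in\mathcal B$, with value $f^*$. For all $w$, $\frac1K\sum_i\|\nabla f_i(w)-\nabla f(w)\|^2\le\zeta^2$.

**Assumption 2 (Noise).** A sample on device $i$ at $w$ is $\nabla f_i(w)+\xi$. The vector $\xi$ is drawn afresh from a law depending measurably on $(i,w)$, with

$$\mathbb Ee^{\langle a,\xi\rangle}\le e^{a^\top\Sigma_i(w)a/2}\quad\text{for all }a,\qquad \sigma_q^2(\Sigma_i(w))\le\sigma^2.$$

In particular, $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le\sigma^2$. The matrices $\Sigma_i(w)$ are unknown and need not be continuous in $w$.

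Let $\mathcal W$ denote the quadratic Wasserstein distance, where a random vector stands for its law. Call $\omega$ a *mismatch bound* if, for all $i$ and $w$,

$$\mathcal W^2\big(e,\mathcal N(0,s^2I)\big)\le\omega,\qquad e:=\sqrt B\big(\hat g_i(w)-\nabla f_i(w)\big)+\Xi Z.\tag{2}$$

**Theorem 1.** Let Assumptions 1 and 2 hold, let $\omega$ be a mismatch bound, and let $H\ge\ell R$. Set

$$U=\frac{ds^2}M+\omega,\qquad\lambda=\frac{\ell RL}H+\frac RD\sqrt{\zeta^2+\frac{\ell R^2U}N},\qquad\gamma=\frac\ell{\lambda H}.$$

Then

$$\mathbb Ef(\hat w)-f^*\le50\Big(\frac{\ell LD^2}T+\frac{\zeta D}R+D\sqrt{\frac{\ell U}N}\Big).$$

*Proof:* See Appendices A and B. ∎

**Theorem 2.** Let Assumptions 1 and 2 hold, let $H\ge\ell R$, and take $s^2=\sigma^2M^{1/q}/d$. Suppose that either

- (a) $1\le q\le2$ and the plain version is used, with any $B\ge1$; or
- (b) $2<q\le\infty$ and the corrected version is used, with even $B\ge(dM)^2$.

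Then $\omega=C\sigma^2/M^p$ is a mismatch bound. With the parameters of Theorem 1,

$$\mathbb Ef(\hat w)-f^*\le C'\Big(\frac{\ell LD^2}T+\frac{\zeta D}R+\sigma D\sqrt{\frac{\ell}{NM^p}}\Big).$$

The constants are universal. In case (a), one may take $C=2$ and $C'=90$.

*Proof:* See Appendix C. ∎

## IV. NAFL Over Edge Devices

### A. Problem Formulation

An *$(R,T,N)$-algorithm* is any randomized procedure of the following form.

- Within a round, each device adaptively chooses query points and batch sizes, and sees every gradient sample it draws.
- All information is shared after each of the $R$ rounds.
- Each device takes at most $T$ steps in total.
- If $n_r$ is the largest number of samples drawn by a device in round $r$, then $\sum_rn_r\le N$.

These budgets hold whatever the responses are. The class includes the exponentially growing batches of [1].

As in [1], an exchange takes time $t^{\rm tran}$, a step with batch size $B$ takes time $t(B)$, and a round waits for its slowest device. Let $B_0$ minimize the time per sample $t(B)/B$. For the GPU model $t(B)=t_0(aB^2+c)$ of [1], $B_0\approx\sqrt{c/a}$. We seek the least time budget that guarantees expected error at most $\epsilon$.

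### B. Optimal Trade-off Between Talking and Working

**Theorem 3.** There are universal constants $c_0,C_0>0$ with the following property. Let $1\le q\le\infty$, $1\le R\le N$, and

$$d\ge C_0R\big(T+R^2\log(2KTR)\big).$$

For every $(R,T,N)$-algorithm, there is an instance of Assumptions 1 and 2, with identical devices and Gaussian noise, on which $\mathbb Ef(\hat w)-f^*\ge c_0\mathcal E$. Here

$$\mathcal E:=\min\Big\{\frac{LD^2}{R^2},\frac{\sigma D}{\sqrt{NR^p}}\Big\}+\min\Big\{LD^2,\frac{\sigma D}{\sqrt{KN}}\Big\}.$$

*Proof:* See Appendix D. ∎

**Corollary 1 (Minimax error).** Assume the conditions of Theorems 2 and 3. Let $\zeta=0$, $K\ge R$, and $T\ge(LD/\sigma)\sqrt{\ell NR^p}$. Then the minimax error over $(R,T,N)$-algorithms lies between $c_0\mathcal E$ and $O(\sqrt{\log R})\,\mathcal E$.

*Proof:* Theorem 2 gives error $O(\sigma D\sqrt{\ell/(NR^p)})$. Accelerated minibatch SGD gives $O(LD^2/R^2+\sigma D/\sqrt{KN})$ [7]. Returning zero gives at most $LD^2/2$. Use the method with the smallest of these guarantees. ∎

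To translate this into time, define

$$t^{\rm work}=\frac{t(B_0)}{B_0}\cdot\frac{\sigma^2D^2}{\epsilon^2},\qquad R_*=\Big(\frac{t^{\rm work}}{t^{\rm tran}}\Big)^{1/(1+p)}.$$

Up to a constant, $t^{\rm work}$ is the sampling time that one device would need alone.

**Corollary 2 (Training time).** Let $1\le q\le2$ and $\zeta=0$. Suppose that

$$2\le R_*\le\min\{K,\sqrt{LD^2/\epsilon}\},\qquad t(B_0)LD^2/\epsilon\le t^{\rm tran}R_*.$$

In all sufficiently large dimensions, the optimal time budget is, up to a factor $O(\log R_*)$,

$$t^{\rm tran}R_*=(t^{\rm work})^{\frac1{1+p}}\,(t^{\rm tran})^{\frac p{1+p}}.$$

*Proof:* Run NAFL with $R=\lfloor R_*\rfloor$, $B=B_0$, and $T$ a sufficiently large constant multiple of $\ell\big(LD^2/\epsilon+\sigma^2D^2/(B_0\epsilon^2R^p)\big)$. Then $H\ge\ell R$ and the error is at most $\epsilon$. The time is $Rt^{\rm tran}+Tt(B_0)=O(\ell\,t^{\rm tran}R_*)$.

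Conversely, a budget $b\,t^{\rm tran}R_*$ with $b\le1$ allows only $R\le b\sqrt{LD^2/\epsilon}$ rounds and $NR^p\le b\sigma^2D^2/\epsilon^2$. Discard rounds without samples, so that $R\le N$. For a small constant $b$, Theorem 3 gives error above $\epsilon$. If no round remains, one of the losses $\frac L2\|w\pm De_1\|^2$ gives error at least $LD^2/2>\epsilon$. ∎

## V. Performance Comparison

The table takes $L=D=\sigma=1$, identical devices, $K\ge R$, and enough local steps. It omits logarithms and the common term $(KN)^{-1/2}$.

| Method | Requirement | Error |
|---|---|---|
| Single device [7] | bounded variance | $N^{-1/2}$ |
| Accelerated minibatch [7] | bounded variance | $R^{-2}$ |
| Local MixVR [4] | smooth convex sample losses, each evaluated at two points | $N^{-1/2}R^{-1/2}$ |
| Plain NAFL | Assumption 2, $q=2$ | $N^{-1/2}R^{-1/4}$ |
| Corrected NAFL | Assumption 2, $q=\infty$, $B\ge(dR)^2$ | $N^{-1/2}R^{-1/2}$ |

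For example, take $q=2$, $B=1$ and $R=N^{1/4}$. Both baselines give $N^{-1/2}$, whereas NAFL gives $N^{-9/16}$. In high dimension, no algorithm improves this exponent. In the regime of Corollary 2, the optimal time for $q=2$ is $(t^{\rm work})^{2/3}(t^{\rm tran})^{1/3}$ up to a logarithm, and a constant batch size attains it.

For $q=1$, Theorem 3 gives (1) without its logarithm, as conjectured in [2]. For a particular noise law, $\sigma_q^2$ may greatly exceed the trace $\sigma_1^2$. The guarantee of NAFL then improves on one device only when $M^p/\ell$ is large compared with their ratio.

## VI. Related Works

The closest work is the minimax analysis [2]. Local SGD with an accelerated server is analyzed under bounded variance in [8], and that guarantee is subject to (1). Local MixVR [4] escapes (1) through a stronger oracle, so its result and ours are not comparable. Proximal local steps appear in FedProx [9].

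The smoothed loss in our proof is the local entropy used in Entropy-SGD [10] and in its distributed version, Parle [11]. Our server analysis follows [6] and [7].

Lemma 1 extends the Wasserstein analysis of Langevin Monte Carlo by Durmus *et al.* [12]. Their treatment of stochastic gradients charges the full gradient variance, which would give no gain here. We charge only the mismatch (2), using a martingale embedding in the spirit of [13]. Das *et al.* [14] exploit, for sampling, both the hiding of batch noise inside Gaussian noise and covariance correction.

Our lower bound starts from the saturating chain of [2]. It adds barrier terms related to the wall function of Bubeck *et al.* [15].

## VII. Conclusion

For smooth convex FL with sub-Gaussian noise, the noise spectrum determines how much a round of communication is worth. Under the conditions of Corollary 1, and until minibatch training takes over, $R$ rounds multiply the effective sample size of one device by $R^{1-1/q}$, up to a logarithm.

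Our bounds do not match in general when $K\ll R$, or when $q>2$ and batches are small. The batch size required in Theorem 2(b) is of theoretical interest only. We do not treat nonconvex losses, which [1] allows, and we report no experiments.

## Appendix

### A. A Langevin Step With Imperfect Noise

Let $F$ be $\lambda$-strongly convex and $L'$-smooth, let $\gamma L'\le1$, and put $S(x)=x-\gamma\nabla F(x)$. The map $S$ is $(1-\gamma\lambda)$-Lipschitz. The descent lemma and strong convexity give

$$2\gamma[F(Sx)-F(x')]\le(1-\gamma\lambda)\|x-x'\|^2-\|Sx-x'\|^2.\tag{3}$$

For $\tau>0$, put $\mathrm{Ent}(\rho)=\int\rho\log\rho$ and $\mathcal F(\rho)=\int F\,d\rho+\tau\,\mathrm{Ent}(\rho)$. By the Gibbs variational principle, $\mathcal F$ is minimized by $\pi\propto e^{-F/\tau}$, with minimum value $\Phi=-\tau\log\int e^{-F/\tau}$.

We use the theorems of Brenier and McCann in the following form [16, Thms. 2.12 and 4.8]. Let $\nu,\rho$ be densities with finite second moments, with $\nu$ positive everywhere. There is a finite convex function $\beta\in L^1(\nu)$ whose gradient transports $\nu$ optimally to $\rho$, and

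$$\nu(x)=\rho(\nabla\beta(x))\det\nabla^2\beta(x)\quad\text{a.e.}\tag{4}$$

Here $\nabla^2\beta$ is the absolutely continuous part of the distributional Hessian. For any $\nu'$ with finite second moment, Kantorovich duality gives

$$\mathcal W^2(\nu,\rho)-\mathcal W^2(\nu',\rho)\le\int(\|x\|^2-2\beta)\,d(\nu-\nu').\tag{5}$$

**Lemma 1.** Let $w$ be square integrable. Let $e$ satisfy $\mathbb E[e\mid w]=0$ and $\mathcal W^2(\mathrm{law}(e\mid w),\mathcal N(0,I))\le\kappa$. Let $Z$ be a standard Gaussian independent of $(w,e)$, and put

$$w'=Sw+\sqrt{\gamma\tau}\,(e+Z).$$

Then, for every $\rho$ with finite entropy and second moment,

$$\mathcal W^2(w',\rho)\le(1-\gamma\lambda)\mathcal W^2(w,\rho)+2\gamma\Big[\mathcal F(\rho)-\Phi+\tau\kappa+\frac{L'}2\mathbb E\|w'-Sw\|^2\Big].$$

*Proof:*

**Step 1: a martingale from $Sw$ to $w'$.** Let $b_t,b'_t$ be independent Brownian motions, independent of $w$. Realize $e$ as the image of $b_1$ under the optimal map to $\mathrm{law}(e\mid w)$, chosen measurably in $w$ [17, Cor. 5.22]. Itô's representation theorem and isometry give

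$$e=\int_0^1\Gamma_t\,db_t,\qquad\mathbb E\int_0^1\|\Gamma_t-I\|_F^2\,dt=\mathbb E\|e-b_1\|^2\le\kappa.$$

Set $\Gamma_t=I$ for $t>1$, and define

$$X_t=Sw+\sqrt{\gamma\tau}\Big(\int_0^t\Gamma\,db+b'_t\Big).$$

This martingale has diffusion matrix $2\gamma\tau A_t$, where $A_t=(\Gamma_t\Gamma_t^\top+I)/2$. The vector $X_1$ has the law of $w'$. For $t>0$, the independent term $b'_t$ gives $X_t$ a positive density.

**Step 2: a matrix inequality.** We claim that, for positive definite $Y$,

$$\operatorname{tr}\big(A_t(I-Y)\big)\le\|\Gamma_t-I\|_F^2-\log\det Y.\tag{6}$$

Since $\operatorname{tr}(A_tY)\ge d+\log\det(A_tY)$, it suffices to bound $\operatorname{tr}A_t-d-\log\det A_t$ by $\|\Gamma_t-I\|_F^2$. For $x\ge0$,

$$\frac{x^2-1}2-\log\frac{1+x^2}2\le(x-1)^2.$$

Indeed, the right side minus the left vanishes at $1$ and has derivative $(x-1)(x^2-x+2)/(1+x^2)$. Sum over the singular values $x_j$ of $\Gamma_t$. Since $\sum_jx_j\ge\operatorname{tr}\Gamma_t$, we have $\sum_j(x_j-1)^2\le\|\Gamma_t-I\|_F^2$, which proves (6).

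**Step 3: Itô's inequality.** For a finite convex $\beta$ and $t_1<t_2$ with $\mathbb E\beta(X_{t_2})<\infty$,

$$\mathbb E\beta(X_{t_2})-\mathbb E\beta(X_{t_1})\ge\gamma\tau\,\mathbb E\int_{t_1}^{t_2}\operatorname{tr}\big(A_t\nabla^2\beta(X_t)\big)dt.\tag{7}$$

To see this, stop $X$ at its first time in $[t_1,t_2]$ outside an open ball, and apply Itô's formula to mollifications of $\beta$. They converge locally uniformly. Their Hessians are positive semidefinite and converge a.e. to $\nabla^2\beta$. Since $X_t$ has a density, Fatou's lemma gives (7) for the stopped process. By Jensen's inequality, the expectation of $\beta$ at the stopping time is at most $\mathbb E\beta(X_{t_2})$. Now let the ball grow.

**Step 4: random subdivision.** Let $0=t_0<t_1<\dots<t_n$ have independent exponential gaps of mean $1/n$, independent of everything else. Let $\nu_k$ be the law of $X_{t_k}$. For $k\ge1$, its entropy is finite, because it has a finite second moment and a Gaussian component with $\mathbb E|\log t_k|<\infty$. The exponential gaps give, for $\nu_k$-integrable $h$,

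$$\mathbb E\int_{t_{k-1}}^{t_k}h(X_t)\,dt=\frac1n\int h\,d\nu_k .$$

Let $\beta$ be the potential from $\nu_k$ to $\rho$. By (4), $\int\log\det\nabla^2\beta\,d\nu_k=\mathrm{Ent}(\nu_k)-\mathrm{Ent}(\rho)$. Applying (5), (7) and (6) in turn gives

$$\mathcal W^2(\nu_k,\rho)-\mathcal W^2(\nu_{k-1},\rho)\le2\gamma\tau\,\mathbb E\int_{t_{k-1}}^{t_k}\|\Gamma_t-I\|_F^2\,dt+\frac{2\gamma\tau}n\big[\mathrm{Ent}(\rho)-\mathrm{Ent}(\nu_k)\big].$$

The Gibbs principle, smoothness and the martingale property give

$$-\tau\,\mathrm{Ent}(\nu_k)\le\int F\,d\nu_k-\Phi\le\mathbb EF(Sw)+\frac{L'}2\mathbb E\|X_{t_n}-Sw\|^2-\Phi.$$

Sum over $k$ and let $n\to\infty$. Since $X_{t_n}\to X_1$ in $L^2$,

$$\mathcal W^2(w',\rho)\le\mathcal W^2(Sw,\rho)+2\gamma\Big[\tau\kappa+\tau\,\mathrm{Ent}(\rho)+\mathbb EF(Sw)-\Phi+\frac{L'}2\mathbb E\|w'-Sw\|^2\Big].$$

Finally, integrate (3) over an optimal coupling of $w$ and $\rho$:

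$$\mathcal W^2(Sw,\rho)+2\gamma\,\mathbb EF(Sw)\le(1-\gamma\lambda)\mathcal W^2(w,\rho)+2\gamma\int F\,d\rho.$$

The last two inequalities prove the lemma. ∎

### B. Proof of Theorem 1

**Notation.** Write $\operatorname{avg}$ for the average over devices. Put

$$F_{i,y}(x)=f_i(x)+\frac\lambda2\|x-y\|^2,\qquad L'=L+\lambda,\qquad\tau=\frac{\gamma s^2}B,\qquad\epsilon_0=\frac{\lambda D^2}{R^2}.$$

Let $x_{i,y}$ minimize $F_{i,y}$. Define $\mathcal F_{i,y}$, $\pi_{i,y}$ and $\Phi_i(y)$ from $F_{i,y}$ as in Appendix A, and let $\Phi=\operatorname{avg}\Phi_i$. It suffices to bound the error by $50\epsilon_0$.

The parameter choices give

$$\gamma L'\le\frac2R,\qquad\frac{\zeta^2}\lambda\le\epsilon_0,\qquad\frac{\gamma U}B\le\frac{\epsilon_0}R,\qquad\tau d\le\epsilon_0,\qquad(1-\gamma\lambda)^H\le\frac1{27R^3}.\tag{8}$$

The noise $w_{t+1}-Sw_t$ has conditional mean zero. By (2), its second moment is at most $\gamma\vartheta$, where

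$$\vartheta=\frac\gamma B(3ds^2+2\omega)\le\frac{3M\epsilon_0}R\le3\epsilon_0.\tag{9}$$

**Step 1: initial distances.** Let $y,u\in\mathcal B$. Strong convexity gives $F_{i,u}(x_{i,u})+\frac\lambda2\|x_{i,u}-w^*\|^2\le F_{i,u}(w^*)$. Together with convexity of $f_i$ at $w^*$, this implies

$$\|u-x_{i,u}\|^2\le\|u-w^*\|^2+\|\nabla f_i(w^*)\|^2/\lambda^2.$$

Hence $\operatorname{avg}\|u-x_{i,u}\|^2\le\frac{17}4D^2$.

Integration by parts gives $\int\langle\nabla F_{i,u}(x),x-x_{i,u}\rangle\,d\pi_{i,u}=\tau d$. Therefore $\int\|x-x_{i,u}\|^2d\pi_{i,u}\le\tau d/\lambda\le D^2/4$. It follows that

$$\operatorname{avg}\mathcal W^2(y,\pi_{i,u})\le27D^2.$$

**Step 2: one round gives an inexact gradient of $\Phi$.** Condition on the broadcast point $y\in\mathcal B$. Apply Lemma 1 for $H$ steps with $\kappa=\omega/s^2$. This gives

$$\frac\lambda2\mathcal W^2(w_H^i,\pi_{i,u})\le\mathcal F_{i,y}(\pi_{i,u})-\Phi_i(y)+\delta_i(u),\tag{10}$$

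where

$$\delta_i(u)=\frac{\gamma\omega}B+\frac{\gamma L'\vartheta}2+\frac{\lambda}{54R^3}\mathcal W^2(y,\pi_{i,u}).$$

By (8), (9) and Step 1, $\operatorname{avg}\delta_i(u)\le\delta:=5\epsilon_0/R$ for every $u\in\mathcal B$.

Let $m_i=\mathbb Ew_H^i$, and let $m'$ be the mean of $\pi_{i,u}$. By definition,

$$\Phi_i(u)=\mathcal F_{i,y}(\pi_{i,u})+\frac\lambda2\big(\|m'-u\|^2-\|m'-y\|^2\big).$$

The left side of (10) is at least $\frac\lambda2\|m_i-m'\|^2$. Completing the square in $m'$ gives

$$\|m_i-m'\|^2+\|m'-u\|^2-\|m'-y\|^2\ge2\langle y-m_i,u-y\rangle.$$

So the vector $g=\lambda(y-\operatorname{avg}m_i)$ satisfies

$$\Phi(u)\ge\Phi(y)+\langle g,u-y\rangle-\delta\qquad(u\in\mathcal B).\tag{11}$$

Let $g^0$ be defined like $g$, using the means of $\pi_{i,y}$ in place of $m_i$. Taking $u=y$ in (10) gives $\|g-g^0\|^2\le2\lambda\delta$. Also,

$$\Phi(u)\le\operatorname{avg}\mathcal F_{i,u}(\pi_{i,y})=\Phi(y)+\langle g^0,u-y\rangle+\frac\lambda2\|u-y\|^2.$$

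Therefore

$$\Phi(u)\le\Phi(y)+\langle g,u-y\rangle+\lambda\|u-y\|^2+\delta.\tag{12}$$

Compare each device with its noiseless trajectory. Contraction and (9) give $\mathbb E\|w_H^i-m_i\|^2\le\vartheta/\lambda$. The devices are conditionally independent, so $G=\lambda(y-\operatorname{avg}w^i_H)$ satisfies

$$\mathbb EG=g,\qquad\mathbb E\|G-g\|^2\le\frac{\lambda\vartheta}K\le\frac{3\lambda\epsilon_0}R.\tag{13}$$

**Step 3: acceleration.** Let $v$ minimize $\Phi$ on $\mathcal B$. Put

$$a_r=\frac r{8\lambda},\qquad A_r=\frac{r(r+1)}{16\lambda},\qquad\Delta_r=z_r-z_{r-1}.$$

Then $\alpha_r=a_r/A_r$, $u_r-y_r=\alpha_r\Delta_r$, and $\lambda A_r\alpha_r^2\le1/4$. Let $g_r$ be the vector $g$ at $y_r$. Apply (12) at $u_r$, and (11) at $u_{r-1}$ and at $v$:

$$A_r\Phi(u_r)\le A_{r-1}\Phi(u_{r-1})+a_r\Phi(v)+a_r\langle g_r,z_r-v\rangle+\tfrac14\|\Delta_r\|^2+2A_r\delta.$$

The projection step gives

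$$2a_r\langle G_r,z_r-v\rangle\le\|z_{r-1}-v\|^2-\|z_r-v\|^2-\|\Delta_r\|^2.$$

Unbiasedness gives

$$a_r\mathbb E\langle g_r-G_r,z_r-v\rangle=a_r\mathbb E\langle g_r-G_r,\Delta_r\rangle\le a_r^2\,\mathbb E\|G_r-g_r\|^2+\tfrac14\mathbb E\|\Delta_r\|^2.$$

Sum over $r\le R-1$, divide by $A_{R-1}$, and use (13):

$$\mathbb E\Phi(y_R)-\min_{\mathcal B}\Phi\le16\epsilon_0+\frac R{12\lambda}\cdot\frac{3\lambda\epsilon_0}R+R\delta\le22\epsilon_0.\tag{14}$$

**Step 4: from $\Phi$ back to the loss.** Write $y=y_R$ and $u=(y+w^*)/2\in\mathcal B$. For every $x$, convexity gives

$$F_{i,u}\Big(\frac{x+w^*}2\Big)\le\frac{F_{i,y}(x)+f_i(w^*)}2\le F_{i,y}(x)-\frac{\min F_{i,y}-f_i(w^*)}2.$$

Make this change of variables, with Jacobian $2^{-d}$, in the integral defining $\Phi_i(u)$. We obtain

$$\min F_{i,y}-f_i(w^*)\le2[\Phi_i(y)-\Phi_i(u)]+2\tau d\ln2.$$

By (8) and (14), $\mathbb E\operatorname{avg}\min F_{i,y}-f^*\le45.5\,\epsilon_0$.

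**Step 5: the last round.** Condition on $y$, and put $d_t=\mathbb E\|w_t^i-x_{i,y}\|^2$. By (3), smoothness and (9),

$$\mathbb EF_{i,y}(w^i_{t+1})-\min F_{i,y}\le\frac{d_t-d_{t+1}}{2\gamma}+\vartheta.$$

Contraction gives $d_{H/2}\le d_0/(27R^3)+\vartheta/\lambda$. Also, $1/(\gamma H)\le\lambda/5$. Averaging over the second half of the round therefore yields

$$\operatorname{avg}\big[\mathbb EF_{i,y}(\bar w^i)-\min F_{i,y}\big]\le4\epsilon_0.$$

Both $\hat w-\bar w^i$ and $\nabla f_i(\hat w)-\nabla f(\hat w)$ average to zero. Convexity thus gives

$$f(\hat w)\le\operatorname{avg}\big[f_i(\bar w^i)+\langle\nabla f_i(\hat w)-\nabla f(\hat w),y-\bar w^i\rangle\big]\le\operatorname{avg}F_{i,y}(\bar w^i)+\frac{\zeta^2}{2\lambda}.$$

The total error is at most $(45.5+4+0.5)\epsilon_0$. ∎

### C. Proof of Theorem 2

Fix $i$ and $w$, and let $\mu_j$ be the eigenvalues of $\Sigma=\Sigma_i(w)$. The vector $\bar\xi=\sqrt B(\hat g_i(w)-\nabla f_i(w))$ has variance proxy $\Sigma$. The choice of $s$ gives

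$$\frac{ds^2}M=\frac{\sigma^2}{M^p},\qquad\sum_j\frac{\mu_j^q}{s^{2(q-1)}}\le\frac{\sigma^2}{M^p}\quad(q<\infty).\tag{15}$$

By Theorem 1, it remains only to bound the mismatch.

**Case (a).** Split $\mathbb R^d$ into the eigenspaces with $\mu_j>s^2/2$ and those with $\mu_j\le s^2/2$. On the first part, couple $\bar\xi+sZ$ with $sZ$. This costs at most the sum of the corresponding eigenvalues.

On the second part, let $\xi_0$ and $\Sigma_0$ be the restrictions of $\bar\xi$ and $\Sigma$, and let $\xi_0'$ be an independent copy of $\xi_0$. Bounding relative entropy by $\log(1+\chi^2)$ and integrating the Gaussian densities gives

$$\mathrm{KL}(\xi_0+sZ\,\|\,sZ)\le\log\mathbb Ee^{\langle\xi_0,\xi_0'\rangle/s^2}.$$

Use the sub-Gaussian bound twice:

$$\mathbb Ee^{\langle\xi_0,\xi_0'\rangle/s^2}\le\mathbb Ee^{\xi_0^\top\Sigma_0\xi_0/(2s^4)}=\mathbb Ee^{\langle\Sigma_0^{1/2}Z,\xi_0\rangle/s^2}\le\det(I-\Sigma_0^2/s^4)^{-1/2}.$$

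Hence $\mathrm{KL}\le\|\Sigma_0\|_F^2/s^4$. Talagrand's inequality [18] states that $\mathcal W^2\le2s^2\,\mathrm{KL}$ relative to $\mathcal N(0,s^2I)$. It gives a coupling of cost at most $2\|\Sigma_0\|_F^2/s^2$.

Choose this coupling independently of the first part of $Z$, so that the two Gaussian parts are independent. The total cost is at most

$$\sum_j\min\Big\{\mu_j,\frac{2\mu_j^2}{s^2}\Big\}\le2\sum_j\frac{\mu_j^q}{s^{2(q-1)}}\le\frac{2\sigma^2}{M^p}.$$

**Case (b).** Let $V\preceq\Sigma$ be the covariance of $\xi$, and put

$$V'=V+(s^2I-V)_+,\qquad e'=\bar\xi+(s^2I-V)_+^{1/2}Z.$$

We pass from $e$ to $e'$, then to $\mathcal N(0,V')$, and then to $\mathcal N(0,s^2I)$.

Sub-Gaussianity gives $\mathbb E\|\xi\|^4\le16\sigma^4$, and so $\mathbb E\|\hat C-V\|_F^2=O(\sigma^4/B)$. For positive semidefinite matrices, the Powers–Størmer inequality [19] implies $\|Y_1^{1/2}-Y_2^{1/2}\|_F^2\le\sqrt d\,\|Y_1-Y_2\|_F$. Taking the positive part is nonexpansive in Frobenius norm. Therefore

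$$\mathbb E\|e-e'\|^2=O(\sigma^2\sqrt{d/B})=O(\sigma^2/M).$$

Bonis [20, Thm. 1] shows that the normalized sum of $B$ i.i.d. centered vectors $X$ with identity covariance is within squared distance $196\sqrt d\,\mathbb E\|X\|^4/B$ of the standard Gaussian. The vector $V'^{-1/2}e'$ is distributed as such a sum. Here $\mathbb E\|X\|^4=O(d^2)$, because $V'\succeq s^2I$ and $ds^2\ge\sigma^2$. Since $q>2$, we also have $\|V'\|_{\rm op}\le\sigma^2\sqrt{M/d}$. Thus

$$\mathcal W^2(e',\mathcal N(0,V'))=O(\sigma^2\sqrt M\,d^2/B)=O(\sigma^2/M).$$

Finally,

$$\mathcal W^2\big(\mathcal N(0,V'),\mathcal N(0,s^2I)\big)\le\sum_{\mu_j>s^2}\mu_j\le\frac{\sigma^2}{M^p}$$

by (15). For $q=\infty$, the sum is empty. The triangle inequality completes the proof. ∎

### D. Proof of Theorem 3

It suffices to prove a lower bound for each of the two terms of $\mathcal E$.

**Step 1: equal phases.** Put $n=\lceil N/R\rceil$. Within each round, grant an extra exchange after every $n$ samples per device, splitting batches where necessary. After padding, there are $Q=2R$ phases. In each phase, a device uses at most $n$ samples and $T$ steps.

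**Step 2: the loss.** Put $J=4Q$, $m=\lfloor d/J\rfloor$ and $\eta=1/(2J)$. Split $w$ into blocks $w_1,\dots,w_J\in\mathbb R^m$, ignoring any remaining coordinates. Draw independent uniform unit vectors $v_j\in\mathbb R^m$, and write $c_j=\langle v_j,w_j\rangle$. Define

$$\Omega_j(x)=\max\{\langle h,x\rangle:\|h\|\le1,\ \langle h,v_j\rangle\le\eta\}.$$

This function is convex and 1-Lipschitz, and it has three properties:

- $\Omega_j(x)=\|x\|$ whenever $\langle v_j,x\rangle\le\eta\|x\|$.
- $\Omega_j(x)\ge\|x^\perp\|$, where $x^\perp$ is the component orthogonal to $v_j$.
- $\Omega_j(tv_j)=\eta t$ for $t\ge0$.

With all terms of index $J+1$ set to zero, let

$$\Lambda_j(w)=\max\{1,\ c_j-c_{j+1},\ \Omega_j(w_j),\ \Omega_{j+1}(w_{j+1})\},$$

$$E_j(w)=\min_x\{\Lambda_j(x)+4\|x-w\|^2\},\qquad\psi(w)=-c_1+\sum_{j=1}^JE_j(w).$$

Each $\Lambda_j$ is convex and $\sqrt2$-Lipschitz. Its Moreau envelope $E_j$ is therefore convex, 8-smooth and $\sqrt2$-Lipschitz, with $\Lambda_j-\frac18\le E_j\le\Lambda_j$. Terms of the same parity use disjoint blocks, so $\psi$ is 16-smooth.

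Consider $w_j^\circ=2(J+1-j)v_j$. At the point $w^\circ-\frac18\nabla(c_j-c_{j+1})$, the piece $c_j-c_{j+1}$ is at least $7/4$, and every other piece of $\Lambda_j$ is at most 1. Hence $\nabla E_j(w^\circ)=\nabla(c_j-c_{j+1})$. These gradients telescope, so $w^\circ$ minimizes $\psi$. Moreover, $\psi(w^\circ)\le0$ and $\|w^\circ\|\le2J^{3/2}$.

Call block $k$ *blind* if $|c_k|\le\frac\eta2\|w_k\|$. If block $Q+1$ is blind, then $\Lambda_{Q+1}(w)\ge\|w_{Q+1}\|\ge c_{Q+1}$. Telescope the earlier terms and bound each later term below by 1. This gives

$$\psi(w)-\min\psi\ge J-Q-1-J/8\ge3J/8.\tag{16}$$

**Step 3: hidden directions.** For $j<J$, call $w$ *$j$-good* if $c_j\le\|w_j\|/5$ and all blocks after $j$ are blind. Define $\psi^{(j)}$ by changing each $\Lambda_k$ with $k\ge j$ before taking envelopes. Delete its piece $c_k-c_{k+1}$, and replace each $\Omega_l$ with $l>j$ by the norm. Then $\psi^{(j)}$ depends only on $v_1,\dots,v_j$.

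**Lemma 2.** If $w$ is $j$-good, then $\nabla\psi(w)=\nabla\psi^{(j)}(w)$.

*Proof:* Fix $k\ge j$. Let $\Lambda'$ be the changed version of $\Lambda_k$, and let $x$ attain its envelope at $w$. Since $\Lambda'$ is 1-Lipschitz, $\|x-w\|\le1/8$.

For $l>j$, $\Lambda'$ depends on block $l$ at most through its norm. So $x_l$ is a nonnegative multiple of $w_l$ and is blind. If $k=j$, then $c_j\le\|w_j^\perp\|/4$, and therefore

$$\langle v_j,x_j\rangle\le\tfrac14\big(\Omega_j(x_j)+\tfrac18\big)+\tfrac18\le\tfrac{13}{32}\Lambda'(x).$$

In all cases, the deleted piece is at most $(\frac{13}{32}+\frac\eta2)\Lambda'(x)<\Lambda'(x)$ at $x$.

Now consider a replaced term $\Omega_l$. If $x_l\ne0$, it equals the norm near $x_l$. If $x_l=0$, both are below the constant piece 1 nearby. Hence $\Lambda_k=\Lambda'$ near $x$. By convexity, $x$ also attains $E_k(w)$, and both envelopes have gradient $8(w-x)$. ∎

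**Step 4: the oracle.** Set

$$\varsigma^2=\frac{\sigma^2J^{1/q}}{3d},\qquad a=\frac D{2J^{3/2}},\qquad g_0=\min\Big\{\frac{La}{16},\ \varsigma\sqrt{\frac m{600n}}\Big\},$$

and let $f_i(w)=f(w)=g_0a\,\psi(w/a)$. Assumption 1 holds with $\zeta=0$.

Let $j(w)$ be the least $j$ for which $w$ is $j$-good, or $J$ if there is none. Let $P_j$ project onto those of the blocks $j-1,j,j+1$ that exist. The noise at $w$ is $\mathcal N(0,\varsigma^2P_{j(w)})$. Its rank is at most $3d/J$, so Assumption 2 holds.

**Step 5: one new direction per phase.** For an $r$-good query, $j(w)\le r$. This index is determined by $w$, by $v_1,\dots,v_{r-1}$, and by one bit saying whether block $r$ is blind:

- If block $r$ is not blind, the index is $r$.
- Otherwise, it is the least $j<r$ such that $c_j\le\|w_j\|/5$ and blocks $j+1,\dots,r-1$ are blind. If there is no such $j$, it is $r$.

Define a *masked run* as follows. In phase $r$, compute $j$ by this rule for every query, and return samples $g_0\nabla\psi^{(j)}(w/a)+\varsigma P_jZ$. Use the same randomness as in the true run. By Lemma 2, the runs coincide provided that, for every $r$, all queries in phase $r$ of the masked run are $r$-good.

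For fixed $x$ and a uniform unit vector $v\in\mathbb R^m$, we have $\Pr(\langle v,x\rangle>t\|x\|)\le e^{-mt^2/2}$. Masked queries in phase $r$ are independent of $v_k$ for $k>r$, and the masked output is independent of $v_{Q+1}$. So each of these blocks fails to be blind with probability at most $2e^{-m/(32J^2)}$.

It remains to bound the event $\mathcal A$ that a given device makes a query with $c_r>\|w_r\|/5$ in phase $r$. Fix a string $\mathbf b\in\{0,1\}^T$. Let $\mathbb P_{\mathbf b}$ be the experiment in which this device's bits in phase $r$ are replaced by $\mathbf b$. Every masked run agrees with one such experiment, so $\Pr(\mathcal A)\le\sum_{\mathbf b}\mathbb P_{\mathbf b}(\mathcal A)$.

Under $\mathbb P_{\mathbf b}$, a response depends on $v_r$ only when $j=r$. It does so through two terms of $\psi^{(r)}$: the changed $r$th envelope, and $E_{r-1}$ (or $-c_1$ if $r=1$). Let $\mathbb Q_{\mathbf b}$ be the experiment with these two terms removed.

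The history before phase $r$ is independent of $v_r$. Hence, under $\mathbb Q_{\mathbf b}$, so are the device's queries, and $\mathbb Q_{\mathbf b}(\mathcal A)\le Te^{-m/50}$.

Removing the two terms shifts each sample's mean by at most $(1+\sqrt2)g_0$, within the range of $P_r$. Successive conditioning on the at most $n$ Gaussian samples gives

$$\mathbb E_{\mathbb Q_{\mathbf b}}\Big(\frac{d\mathbb P_{\mathbf b}}{d\mathbb Q_{\mathbf b}}\Big)^2\le e^{6ng_0^2/\varsigma^2}\le e^{m/100}.$$

By Cauchy–Schwarz, $\Pr(\mathcal A)\le2^T\sqrt T\,e^{-m/200}$. The total failure probability is therefore at most

$$KQ\,2^T\sqrt T\,e^{-m/200}+2J(KQT+1)e^{-m/(32J^2)}.$$

This is at most $1/2$ when $C_0$ is large enough.

By (16), the expected error, averaged over the $v_j$, is at least $\frac3{16}g_0aJ$. We have $\varsigma^2m\ge\sigma^2/(6J^p)$, $nJ\le16N$ and $J=8R$. So this error is at least a universal constant times

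$$\min\Big\{\frac{LD^2}{R^2},\frac{\sigma D}{\sqrt{NR^p}}\Big\}.$$

Some fixed choice of the $v_j$ attains at least the average.

**Step 6: the statistical term.** Let $\mu=\min\{L,\sigma/(D\sqrt{KN})\}$ and $f(w)=\frac\mu2\|w-\theta\|^2$, with $\theta$ uniform on $\{\pm D/\sqrt d\}^d$. Use the noise $\mathcal N(0,\sigma^2I/d)$, which satisfies Assumption 2 for every $q$.

Whatever the query, a sample is equivalent to an observation of $\mu\theta$ with this noise. After $KN$ samples, each coordinate has signal-to-noise ratio at most 1. Its sign is therefore estimated wrongly with probability at least $\Pr(\mathcal N(0,1)>1)>0.15$. The expected error is at least $0.075\,\mu D^2$. ∎

## References

[1] D. Shi, L. Li, M. Wu, M. Shu, R. Yu, M. Pan, and Z. Han, "To talk or to work: Dynamic batch sizes assisted time efficient federated learning over future mobile edge devices," *IEEE Trans. Wireless Commun.*, 2022.

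[2] B. Woodworth, B. Bullins, O. Shamir, and N. Srebro, "The min-max complexity of distributed stochastic convex optimization with intermittent communication," in *Proc. COLT*, 2021.

[3] H. Yuan and T. Ma, "Federated accelerated stochastic gradient descent," in *Proc. NeurIPS*, 2020.

[4] T. Dahan, B. Hamoud, R. Reshef, M. Jaggi, and K. Y. Levy, "Local MixVR: Breaking the communication-sample dependence in distributed learning," 2026, arXiv:2606.01128.

[5] S. L. Smith and Q. V. Le, "A Bayesian perspective on generalization and stochastic gradient descent," in *Proc. ICLR*, 2018.

[6] O. Devolder, F. Glineur, and Y. Nesterov, "First-order methods of smooth convex optimization with inexact oracle," *Math. Program.*, 2014.

[7] G. Lan, "An optimal method for stochastic composite optimization," *Math. Program.*, 2012.

[8] A. Khaled, S. Kale, A. Douillard, C. Jin, R. Fergus, and M. Zaheer, "Understanding outer optimizers in local SGD: Learning rates, momentum, and acceleration," 2025, arXiv:2509.10439.

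[9] T. Li *et al.*, "Federated optimization in heterogeneous networks," in *Proc. MLSys*, 2020.

[10] P. Chaudhari *et al.*, "Entropy-SGD: Biasing gradient descent into wide valleys," in *Proc. ICLR*, 2017.

[11] P. Chaudhari *et al.*, "Parle: Parallelizing stochastic gradient descent," 2017, arXiv:1707.00424.

[12] A. Durmus, S. Majewski, and B. Miasojedow, "Analysis of Langevin Monte Carlo via convex optimization," *J. Mach. Learn. Res.*, 2019.

[13] R. Eldan, D. Mikulincer, and A. Zhai, "The CLT in high dimensions: Quantitative bounds via martingale embedding," *Ann. Probab.*, 2020.

[14] A. Das, D. Nagaraj, and A. Raj, "Utilising the CLT structure in stochastic gradient based sampling: Improved analysis and faster algorithms," in *Proc. COLT*, 2023.

[15] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, "Complexity of highly parallel non-smooth convex optimization," in *Proc. NeurIPS*, 2019.

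[16] C. Villani, *Topics in Optimal Transportation*. AMS, 2003.

[17] C. Villani, *Optimal Transport: Old and New*. Springer, 2009.

[18] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.

[19] R. T. Powers and E. Størmer, "Free states of the canonical anticommutation relations," *Commun. Math. Phys.*, 1970.

[20] T. Bonis, "Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem," *Probab. Theory Related Fields*, 2020.
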